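\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Bx}{\mathrm{Box}}

\begin{document}

\title{Note on Decimation in Noisy Group Testing: Lower Bounds for Belief Propagation Guided Search on Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sejdinovic and Johnson gave a belief propagation (BP) decoder for group testing with false positives and dilution, and suggested improving it by decimation and by optimising the row weights. We prove a limit on both remedies. We take both noise probabilities in $(0,1)$, $K=N^{\theta}$ defectives among $N$ items, and a matrix with independent entries and finitely many expected row weights. Below the threshold for decoding each item separately, every algorithm that interleaves parallel BP updates with fixing the most or the least likely item misjudges at least $K^{1-o(1)}$ items. This holds for any number of iterations and any batch sizes, even if an oracle corrects the decisions. For small $\theta$ the threshold is sharp for perfect reconstruction, and on i.i.d.\ designs maximum likelihood succeeds strictly below it. We also show that on i.i.d.\ designs the textbook joint typicality decoder fails with $o(K^{2}\log^{2}K)$ tests.
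\end{abstract}

\section{Introduction and Problem Outline}

Group testing goes back to Dorfman's scheme for screening pooled blood samples \cite{Dorf}; see \cite{AJS} for a survey. Atia and Saligrama \cite{AS09,AS12} treated its noisy versions as channel coding problems. Sejdinovic and Johnson \cite{SJ} then combined two sources of error in one model.
\begin{enumerate}
\item \textbf{False positives.} With probability $q$, a test is positive whatever its pool contains.
\item \textbf{False negatives.} Each defective item in a pool independently goes unnoticed with probability $u$.
\end{enumerate}
We use this model, and let the expected pool size vary between tests. Logarithms are natural, and w.h.p.\ means with probability tending to one as $N\to\infty$.

\begin{definitn}\label{def:model}
Fix $u,q,\theta\in(0,1)$. Among $N$ items, $K=\lfloor N^{\theta}\rfloor$ are defective. Put $\ell=\log(N/K)$. The $T$ tests are divided into a fixed finite number of types. Type $a$ has a fixed parameter $\alpha_a>0$ and makes up a fraction $\rho_a+o(1)$ of the tests, where $\rho_a>0$. Item $j$ joins test $t$ if $x_{tj}=1$. The $x_{tj}$ are independent Bern$(p_t)$ variables, where $p_t=\alpha_t/K$ and $\alpha_t$ is the parameter of the type of $t$. With a single type, the design is called \emph{i.i.d.} Given the matrix, the outcomes $y_t$ are independent, and a pool with $z$ defectives has outcome law
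\[
W(0|z)=(1-q)u^{z},\qquad W(1|z)=1-(1-q)u^{z}.
\]
\end{definitn}

Two information rates will matter. Let $\pi=(1-q)e^{-\alpha(1-u)}$, let $Z$ be Poisson$(\alpha)$, and let $h$ be the binary entropy. Set
\begin{align*}
I(\alpha)&=h(\pi)-\E\,h\bigl((1-q)u^{Z}\bigr),\\
J(\alpha)&=\alpha\Bigl[u\pi\log u+(1-u\pi)\log\frac{1-u\pi}{1-\pi}\Bigr],
\end{align*}
and $\bar J=\sum_a\rho_aJ(\alpha_a)$. The rate $I$ measures what a test reveals about the defectives jointly. The rate $J$ governs separate decoding of items, which is due to Malyutov and Mateev \cite{MM}. Scarlett and Cevher \cite{SC18} analysed separate decoding for growing $K$, and proved a converse for decoders of that form.

In \cite{SJ}, BP was compared with a benchmark that rests on an assumed achievability theorem for joint typicality decoding. The simulations fell well short of the benchmark, and two remedies were proposed. One was to optimise the distribution of row weights. The other was decimation as in \cite{MT}, where the items about which BP is most certain are fixed and BP is run again.

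Sharp thresholds are now known for several designs with noise on the test outcome \cite{CS,CO24}. The efficient decoders of \cite{CO24} use spatial coupling and a modified form of BP. Parallel BP itself has been seen to oscillate \cite{CO21}. For noiseless unstructured designs, there are lower bounds against low-degree detection \cite{CO22} and against certain Markov chains \cite{LZ}. Lower bounds for decimation are known for random constraint satisfaction problems \cite{CO17,GS,Cha}, but we know of none for group testing.

The rest of the note is arranged as follows. Section \ref{sec:asymp} examines the benchmark on i.i.d.\ designs. The textbook joint typicality decoder fails when $T=o(K^2\log^2K)$, although maximum likelihood approaches $K\ell/I(\alpha)$ tests as $\theta\to0$.

Section \ref{sec:bp} contains the main result, Theorem \ref{thm:main}. If $T$ is a constant factor below $K\ell/\bar J$, then w.h.p.\ every run of parallel BP with decimation misjudges more than $K^{1-\varepsilon}$ items before it has fixed them all. The length of the run is unrestricted, and on i.i.d.\ designs so is the damping. Theorem \ref{thm:upper} shows that the threshold is sharp. Since $\bar J$ is an average, mixing row weights cannot lower it.

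From \cite{CO17} we borrow the plan of showing that messages stay nearly uniform on a quasi-random instance. Our exceptional set is grown in the manner of \cite{AK}. Here, however, there is a planted solution, the common level of the messages may swing widely, and the order of decimation depends on arbitrarily small differences between beliefs. We therefore leave the common level uncontrolled and prove that the deviations from it contract in a suitable norm.

\section{Asymptotic Bounds for Exhaustive Decoders}\label{sec:asymp}

In this section the design is i.i.d., with $p=\alpha/K$. Since $u,q\in(0,1)$, there is a constant $C$ such that
\begin{equation}\label{eq:ratio}
|\log W(y|z+1)-\log W(y|z)|\le C\quad\text{for all }y,z.
\end{equation}
Let $X_1,\dots,X_K$ be the entries of one row at the defective items, and let $Y$ be its outcome. Write $I_i$ for the mutual information between $i$ of these entries and $Y$, given the other $K-i$.

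\begin{lemma}\label{lem:info}
We have $I_i\ge(i/K)I_K$ and $I_K\to I(\alpha)>J(\alpha)$.
\end{lemma}
\begin{IEEEproof}
By independence and symmetry, the numbers $b_j=I(X_j;Y,X_1,\dots,X_{j-1})$ are nondecreasing, and $I_i$ is the sum of the last $i$ of them. This gives the inequality. Poisson approximation gives $I_K\to I(\alpha)$.

If $j/K\to\phi$, then \eqref{eq:ratio} gives $Kb_j\to\alpha\E D(V_{B+1}\|V_B)$. Here $B$ is Poisson$(\phi\alpha)$, and $V_b$ is the law on $\{0,1\}$ with $V_b(0)=(1-q)u^be^{-(1-\phi)\alpha(1-u)}$. For $\phi=0$ the limit is $J(\alpha)$. For $\phi=1/2$ it is strictly larger by the log-sum inequality, because $V_{b+1}(1)/V_b(1)$ is not constant. Monotonicity of $b_j$ now gives $I(\alpha)>J(\alpha)$.
\end{IEEEproof}

As in \cite[Sec.~7.6]{CT}, call a $K$-set $S$ \emph{jointly typical} if each of
\begin{equation}\label{eq:typ}
-\log\Prob(x_S),\quad-\log\Prob(y),\quad-\log\Prob(x_S,y)
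\end{equation}
lies in a prescribed interval. Here $x_S$ denotes the columns indexed by $S$, and probabilities are computed as if $S$ were the defective set. We allow any intervals depending on $N$ and $T$. The decoder succeeds if the defective set is the only jointly typical set.

\begin{thm}\label{thm:typ}
Consider an i.i.d.\ design in Definition \ref{def:model}.

(i) If $T\to\infty$ and $T=o(K^2\log^2K)$, this joint typicality decoder fails w.h.p.

(ii) If $T=(\tau+o(1))K\ell$ with $\tau I(\alpha)>1$, and $\theta$ is small enough in terms of $\tau,\alpha,u,q$, then maximum likelihood finds the defective set w.h.p.
\end{thm}
\begin{IEEEproof}
(i) Put $\omega=\log((1-p)/p)\sim\log K$, and let $Z_t$ count the defectives in test $t$. For the true set, the first and third statistics in \eqref{eq:typ} are, up to additive constants,
\[
\textstyle\sum_t\omega Z_t\quad\text{and}\quad\sum_t\bigl(\omega Z_t-\log W(y_t|Z_t)\bigr).
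\]
After division by $\omega$, the summands have variance $\alpha+o(1)$ and bounded third moments. By the Berry--Esseen theorem, each statistic lies in any given interval of length $o(\omega\sqrt T)$ with probability $o(1)$.

Exchange one fixed defective for one fixed nondefective item. The second statistic does not change. By \eqref{eq:ratio}, the expected absolute change in the other two is
\[
\cO\bigl(\omega\sqrt{T/K}+T/K\bigr)=o(\omega\sqrt T).
\]
Thus w.h.p.\ neither crosses an endpoint of its interval, and the two sets are both typical or both atypical.

(ii) We use the standard argument of \cite{AS12,SC16}. Let $\imath$ be the one-test information density whose mean is $I_i$, and let $Z'$ be the sum of the $i$ entries concerned. By \eqref{eq:ratio}, $|\imath|=\cO(Z'+i/K)$. Hence, for $s\in(0,1)$,
\[
\E e^{-s\imath}\le1-sI_i+\cO(s^2i/K).
\]
Condition on $y$ and the defective columns. By Markov's inequality, a given replacement of $i$ defectives is at least as likely as the truth with probability at most $e^{-\sum_t\imath_t}$. Using $\min(1,x)\le x^s$ and Lemma \ref{lem:info}, the error probability is at most
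\[
\sum_{i\ge1}\Bigl(KN^{s}e^{-s\tau\ell(I(\alpha)-\cO(s)-o(1))}\Bigr)^{i}.
\]
This tends to zero if we take first $s$ and then $\theta$ small.
\end{IEEEproof}

So for $K=\lfloor N^\theta\rfloor$, the assumption made in \cite{SJ} fails for the decoder defined by \eqref{eq:typ}. The proof needs both kinds of noise, since otherwise one exchange can make an outcome impossible. Part (ii) shows that $K\ell/I(\alpha)$ is nevertheless a fair target for small $\theta$.

\section{Belief Propagation Reconstruction with Decimation}\label{sec:bp}

From now on $T=(\tau+o(1))K\ell$ for a constant $\tau>0$. Write $\cN(t)$ for the items in test $t$ and $\cN(j)$ for the tests containing item $j$. Put $L_0=\log(K/(N-K))$ and
\[
f(L)=\log\frac{1+e^{L}}{1+ue^{L}},\quad
g(H)=\log\frac{1-(1-q)ue^{-H}}{1-(1-q)e^{-H}}.
\]
The function $f$ increases from $0$ to $\log(1/u)$. It satisfies $f(L)\le e^L$ and $f(L)=(1-u)e^L(1+\cO(e^L))$. The function $g$ is decreasing and Lipschitz on $[0,\infty)$, with $0\le g(H)=\cO(e^{-H})$.

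In the algorithm of \cite{SJ}, a negative test always sends $\hat L_{t\to j}=\log u$. A positive test sends
\begin{equation}\label{eq:bp}
\hat L_{t\to j}=g\Bigl(\sum_{i\in\cN(t)\setminus\{j\}}f(L_{i\to t})\Bigr).
\end{equation}
The \emph{belief} of item $j$ is $L_j=L_0+\sum_{t\in\cN(j)}\hat L_{t\to j}$. A free item sends $L_{j\to t}=L_j-\hat L_{t\to j}$. An item fixed to $1$ (defective) sends $+\infty$, and an item fixed to $0$ sends $-\infty$.

\begin{definitn}\label{def:run}
A \emph{run} starts with every item free and with the test messages computed from $L_{i\to t}=L_0$. It continues with any finite sequence of the following moves.

\emph{Update.} Evaluate \eqref{eq:bp} for all positive tests in parallel. Replace each message by $\gamma$ times its new value plus $1-\gamma$ times its old value. For an i.i.d.\ design any $\gamma\in(0,1]$ may be chosen at each update. Otherwise $\gamma=1$.

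\emph{Decision.} Select either a free item of largest belief, with suggested value $1$, or a free item of smallest belief, with suggested value $0$. Ties are broken arbitrarily. Fix the item to its suggested value or to its true value. The item is \emph{misjudged} if these two values differ.
\end{definitn}

Ordinary decimation always uses the suggested value. The other option models an oracle that corrects mistakes. The definition includes fixing the most biased item, repeatedly declaring the most likely item defective, and fixing items in batches.

\subsection{Profiles and constants}

The \emph{class} $c$ of a test is the pair consisting of its type and its outcome. The \emph{profile} $d_j=(d_{j,c})_c$ counts the tests of each class that contain $j$. For a vector $v$ indexed by classes, $v_t$ denotes its entry at the class of $t$. With $\pi_a=(1-q)e^{-\alpha_a(1-u)}$, define
\begin{align*}
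(\mu_{a,0},\mu_{a,1})&=\tau\rho_a\alpha_a(\pi_a,\,1-\pi_a),\\
(\nu_{a,0},\nu_{a,1})&=\tau\rho_a\alpha_a(u\pi_a,\,1-u\pi_a),
\end{align*}
and $v^*_c=\log(\nu_c/\mu_c)$. Then $\sum_c\mu_c=\sum_c\nu_c$ and
\[
v^*_{a,0}=\log u,\quad v^*_{a,1}=g(\alpha_a(1-u)),\quad v^*\cdot\nu=\tau\bar J.
\]
Put $m_j(v)=\exp(L_0+v\cdot d_j)$. We call $m_j=m_j(v^*)$ the \emph{weight} of $j$.

W.h.p.\ the sum of $p_t$ over class $c$ is $(\mu_c+o(1))\ell$ for every $c$. Whenever we compute with nondefective columns alone, we condition on such a $y$. These columns are independent of $y$.

Let $\Lambda(\zeta)=\sum_c\nu_c(e^{\zeta_c}-1)$, and let $M(v)=\E e^{v\cdot d_j}$ for a nondefective $j$. Multiplying over tests gives, uniformly for bounded $\zeta$,
\begin{equation}\label{eq:mgf}
M(v^*+\zeta)=e^{\ell\Lambda(\zeta)+o(\ell)}.
\end{equation}
For a defective $j$, the unconditional mean $\E e^{\zeta\cdot d_j}$ has the same form. By Stirling's formula, a nondefective item has a specified profile $z\ell+\cO(1)$, with $z$ positive, with probability
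\begin{equation}\label{eq:point}
\exp\Bigl(-\ell\sum_c\bigl[z_c\log(z_c/\mu_c)-z_c+\mu_c\bigr]+o(\ell)\Bigr).
\end{equation}
For a defective item, replace $\mu$ by $\nu$.

Let $\Bx(r)$ be the set of profiles with $|d_c-\nu_c\ell|\le r\ell$ for all $c$. For $0<\kappa\le r$, define two special profiles by
\begin{align*}
d^+_{a,1}&=\lceil(\nu_{a,1}+2r)\ell\rceil,&d^+_{a,0}&=\lfloor(\nu_{a,0}-2r)\ell\rfloor,\\
d^-_{a,1}&=\lfloor(\nu_{a,1}-2\kappa)\ell\rfloor,&d^-_{a,0}&=\lceil(\nu_{a,0}+2\kappa)\ell\rceil.
\end{align*}

Until the end of the proof of Theorem \ref{thm:main}, assume $\tau\bar J<1$. We choose constants in the following order. All bounds are for large $N$.

\emph{1) The constant $\delta$.} Since $\Lambda(sv^*)=s\tau\bar J+\cO(s^2)$, there are $s,\delta>0$ with $\tau\bar J\le1-4\delta$ and
\[
\chi:=\Lambda(sv^*)-s+(1+s)\delta<0.
\]
Call a nondefective item \emph{heavy} if $m_j>e^{-\delta\ell}$. Markov's inequality for $m_j^{1+s}$ and \eqref{eq:mgf} bound the expected number of heavy items by $Ke^{\chi\ell+o(\ell)}$.

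\emph{2) The radius $r$.} Require $3r<\min_c\nu_c$ and $r\|v^*\|_1<\delta$. Items with profile in $\Bx(r)$ then have weight at most $e^{-3\delta\ell}$. The sum in \eqref{eq:point} equals $\tau\bar J$ at $z=\nu$. So we may also require that a nondefective item has profile $d^+$ with probability at least $e^{-(1-3\delta)\ell}$.

\emph{3) The exponent $\varepsilon$.} Call a defective item an \emph{outlier} if its profile is outside $\Bx(r)$. By the Chernoff bound, this has probability $e^{-\Omega(\ell)}$. Choose $\varepsilon_0\in(0,1)$ so that $K^{\varepsilon_0}\le e^{\delta\ell}$ and the expected numbers of heavy items and of outliers are at most $K^{1-\varepsilon_0}$. Fix any $\varepsilon\in(0,\varepsilon_0)$ and put $n=\lfloor K^{1-\varepsilon}\rfloor$.

\emph{4) The radius $\kappa$.} Using \eqref{eq:point}, choose $\kappa\le r$ so that a defective item has profile $d^-$ with probability at least $K^{-\varepsilon/2}$. The \emph{core} is the set of nondefective items with profile in $\Bx(\kappa)$.

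\emph{5) The precision $\xi=e^{-\sigma\ell}$.} Choose $s'>0$ and then $\sigma>0$ so that $\max(e^{-\delta\ell},K^{-\varepsilon})\le\xi^3$ and
\begin{equation}\label{eq:sigma}
\nu_c(e^{\pm s'}-1\mp s')-s'\kappa/2\le-3\sigma\quad\text{for all }c.
\end{equation}
Then fix $k\ge2$ with $T^{1/k}\le\xi^{-1/4}$.

\emph{6) The margin $\eta$.} We write $\tO(x)$ for a quantity bounded in absolute value by $e^{C\eta\ell}x$, where $C$ does not depend on $\eta$. This notation absorbs factors $e^{o(\ell)}$. Only finitely many such constants $C$ occur below. Choose $\eta>0$ so that $\eta\min_c\nu_c\le\delta$ and each factor $e^{C\eta\ell}$ is at most $\min(\xi^{-1/4},e^{\delta\ell/k})$.

\subsection{Properties of the random instance}

\begin{lemma}\label{lem:count}
There is a constant $C_0$ such that the following hold w.h.p.

(a) Every item is in $\cO(\ell)$ tests. Every test $t$ contains at most $\ell$ defectives and $(1+\cO(e^{-\ell/3}))Np_t$ items.

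(b) Every set $V$ of at most $4n$ items satisfies
\[
\textstyle\sum_t(|\cN(t)\cap V|-1)_+\le C_0n.
\]

(c) There are at most $n$ heavy items and at most $n$ outliers. At least $Ke^{2\delta\ell}$ nondefective items have profile $d^+$, and more than $4n$ defectives have profile $d^-$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from Chernoff and union bounds, for any $\tau$.

For (b) we may take $|V|=4n$. Put $z=K^{\varepsilon/2}$. Since $4np_tz=o(1)$,
\[
\E z^{(|\cN(t)\cap V|-1)_+}\le1+\sum_{i\ge2}\frac{(4np_t)^iz^{i-1}}{i!}\le1+z(4np_t)^2.
\]
The product over $t$ is $e^{o(n)}$. So (b) fails with probability at most $N^{4n}z^{-C_0n}e^{o(n)}$, which vanishes for large $C_0$.

In (c), the upper bounds follow from Markov's inequality. The number of nondefectives with profile $d^+$ is binomial with mean at least $(1-o(1))Ke^{3\delta\ell}$.

The number of defectives with profile $d^-$ has mean at least $K^{1-\varepsilon/2}$. Resampling one row and its outcome changes this number by at most the number of defectives in the old and new rows. The Efron--Stein inequality therefore bounds its variance by $\cO(T)=o(K^{2-\varepsilon})$. Chebyshev's inequality completes the proof.
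\end{IEEEproof}

Call $v$ \emph{admissible} if $v_{a,0}=\log u$ and $0\le v_{a,1}\le g(0)$ for all $a$, and either $v\le v^*$ or $v\ge v^*$ coordinatewise. Define
\[
S_t(v)=\sum_{j\in\mathrm{core}}x_{tj}m_j(v),\quad
Q_{tt'}(v)=\sum_{j\in\mathrm{core}}x_{tj}x_{t'j}m_j(v)
\]
for $t\ne t'$, and set $Q_{tt}(v)=0$. The zero diagonal reflects the fact that BP does not return a message to its sender. Bars denote expectations given $y$. We write $\|\cdot\|_k$ both for the $k$-norm of a vector and for the induced operator norm.

We use the matrix Bernstein inequality \cite{Tropp}. Let $Y_j$ be independent, centred, symmetric $T\times T$ matrices with $\|Y_j\|_2\le b$ and $\|\sum_j\E Y_j^2\|_2\le V$. Then
\[
\Prob\Bigl(\bigl\|\textstyle\sum_jY_j\bigr\|_2\ge z\Bigr)\le2Te^{-z^2/(2V+2bz/3)}.
\]

\begin{lemma}\label{lem:sums}
W.h.p., uniformly over tests $t\ne t'$ and admissible $v$ with $v_c\le v^*_c+\eta$ for all $c$, we have $M(v)=\tO(1)$ and
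\begin{align}
S_t(v)&=\alpha_te^{v_t}\bigl(M(v)+\tO(\xi^3)\bigr),\label{eq:S}\\
\bar Q_{tt'}(v)&=\alpha_te^{v_t}p_{t'}e^{v_{t'}}\bigl(M(v)+\tO(\xi^3)\bigr),\label{eq:Qbar}\\
\|Q(v)-\bar Q(v)\|_2&=\tO(e^{-\delta\ell}),\label{eq:two}\\
\|Q(v)-\bar Q(v)\|_k&=\tO(e^{-2\delta\ell/k}).\label{eq:k}
\end{align}
Moreover, in each test the nondefective items that are neither heavy nor in the core have total weight at most $\xi^2$.
\end{lemma}
\begin{IEEEproof}
The bound on $M$ follows from \eqref{eq:mgf}. Bound the indicator of $\pm(d_c-\nu_c\ell)>\kappa\ell/2$ by $\exp(\pm s'(d_c-\nu_c\ell)-s'\kappa\ell/2)$. Then \eqref{eq:mgf} and \eqref{eq:sigma} give, for a nondefective column,
\begin{equation}\label{eq:tail}
\E\bigl[e^{v\cdot d};\,d\notin\Bx(\kappa/2)\bigr]=\tO(\xi^3).
\end{equation}
Omitting one or two tests amounts to conditioning on an event of probability $1-\cO(1/K)$. It preserves \eqref{eq:tail} and changes $M(v)$ by a factor $1+\cO(1/K)$. Adding two tests to a profile in $\Bx(\kappa/2)$ leaves it in $\Bx(\kappa)$. Since $(N-K)e^{L_0}p_t=\alpha_t$, we obtain \eqref{eq:Qbar}, and also \eqref{eq:S} with $\bar S_t$ in place of $S_t$.

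Likewise, the total weight in the last assertion has mean $\tO(\xi^3)$. It is a sum of independent terms in $[0,\xi^3]$. By the Chernoff bound it exceeds $\xi^2$ with probability at most $2^{-1/\xi}=o(1/T)$.

For $d\in\Bx(\kappa)$, let $S^d_t$ and $Q^d$ be the contributions of the items with profile $d$ to $S_t(v^*)$ and $Q(v^*)$. The matrix $Q^d$ is a sum of independent, symmetric, entrywise nonnegative matrices $U_j$, one for each nondefective item. Their row sums are at most $b=\cO(\ell)e^{-3\delta\ell}$. The row sums of $\sum_j\E U_j$ are $\cO(\ell)M(v^*)=e^{o(\ell)}$, so those of $\sum_j\E U_j^2$ are at most $be^{o(\ell)}$.

Row sums bound the spectral norm of a symmetric nonnegative matrix, and centring can only decrease the second moment. Bernstein's inequality, in its matrix and scalar forms, now gives
\[
\|Q^d-\bar Q^d\|_2\le e^{-\delta\ell},\qquad|S^d_t-\bar S^d_t|\le e^{-\delta\ell}.
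\]
Each bound fails with probability at most $2T\exp(-e^{\delta\ell-o(\ell)})$. There are $\ell^{\cO(1)}$ profiles, so w.h.p.\ all of them hold.

We obtain $S_t(v)$ and $Q(v)$ by summing over $d$ with coefficients $e^{(v-v^*)\cdot d}=\tO(1)$. This proves \eqref{eq:S} and \eqref{eq:two} for all $v$ at once. Finally,
\[
\|Q(v)-\bar Q(v)\|_\infty\le\cO(\ell)\max_t\bigl(S_t(v)+\bar S_t(v)\bigr)=\tO(1).
\]
The Riesz--Thorin inequality $\|A\|_k\le\|A\|_2^{2/k}\|A\|_\infty^{1-2/k}$ gives \eqref{eq:k}.
\end{IEEEproof}

\subsection{The lower bound}

Fix an instance satisfying Lemmas \ref{lem:count} and \ref{lem:sums}. The rest of the argument is deterministic. We first show that the influence of any small set of items can be confined.

\begin{lemma}\label{lem:closure}
For every set $\cA_0$ of at most $3n$ items, there are a set $\cA\supseteq\cA_0$ of at most $4n$ items and a set $\cB$ of tests such that:

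(a) every test containing an item of $\cA$ is in $\cB$;

(b) every item outside $\cA$ is in at most $C_0+1$ tests of $\cB$;

(c) every test $t\notin\cB$ has $\sum_{t'\in\cB}Q_{tt'}(v^*)\le\xi^2$.
\end{lemma}
\begin{IEEEproof}
Start from $\cA_0$ and the tests that meet it. If an item violates (b), add it to $\cA$ and add its tests to $\cB$. If a test violates (c), add it to $\cB$. It suffices to show that neither rule is used $n$ times. Otherwise, stop when this first happens. At that point $|\cA|\le4n$ and $|\cB|=\cO(\ell n)$.

Suppose the first rule was used $n$ times. Then there are more than $(C_0+1)n$ incidences $(j,t)$ such that $t$ was already in $\cB$ when $j$ was added. By Lemma \ref{lem:count}(b), in at most $C_0n$ of them $t$ contains an earlier item of $\cA$. In each of the others, $t$ was added by the second rule and $j$ is its first item in $\cA$. There are at most $n$ of these, a contradiction.

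Suppose the second rule added a set $\cB'$ of $n$ tests. Then $\mathbf 1_{\cB'}^{\top}Q(v^*)\mathbf 1_{\cB}>n\xi^2$. But \eqref{eq:Qbar} and \eqref{eq:two} bound this quantity by
\[
\tO(n^2/K)+\tO(ne^{-\delta\ell})=\tO(n\xi^3),
\]
which is again a contradiction.
\end{IEEEproof}

Given $\cA$ and $\cB$, call the test messages \emph{flat} if there are an admissible $v$ and a vector $w\in\mathbb R^T$, vanishing on $\cB$ and on negative tests, such that
\begin{equation}\label{eq:flat}
\|w\|_k\le\xi T^{1/k},\qquad|\hat L_{t\to j}-v_t-w_t|\le\xi^2
\end{equation}
for all $t\notin\cB$ and $j\in\cN(t)$. In particular $\|w\|_\infty\le\xi^{3/4}$. All test messages are bounded, so flatness and Lemma \ref{lem:closure}(b) imply
\begin{equation}\label{eq:belief}
L_j=L_0+v\cdot d_j+\cO(1)\qquad\text{for all }j\notin\cA.
\end{equation}
The next lemma reproduces \eqref{eq:flat} with no loss in the constants. This is why the length of a run is irrelevant.

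\begin{lemma}\label{lem:flat}
Let $\cA,\cB$ be as in Lemma \ref{lem:closure}. Suppose that $\cA$ contains all heavy items, all outliers and all items fixed to $1$, and that all core items outside $\cA$ are free. If the messages are flat, they are still flat after an update.
\end{lemma}
\begin{IEEEproof}
We show that the undamped new messages are flat, with a vector $v'$ of the form $v'_{a,1}=g(\alpha_aH)$ for some $H\in[0,\infty]$. This vector is admissible, since $g$ is monotone and $v^*$ corresponds to $H=1-u$. For a single type the conditions defining flatness are convex, so the damped case follows.

Let $t\notin\cB$ be a positive test. None of its items is in $\cA$. Put $H_t=\sum_{i\in\cN(t)}f(L_{i\to t})$.

\emph{Case 1: $v_c\le v^*_c+\eta$ for all $c$.} By \eqref{eq:belief}, every $i\in\cN(t)$ satisfies
\begin{equation}\label{eq:small}
f(L_{i\to t})=\tO(m_i)=\tO(\xi^3).
\end{equation}
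This includes items fixed to $0$. Three groups of items thus contribute only $\tO(\xi^2)$ to $H_t$:
\begin{itemize}
\item the defectives, by Lemma \ref{lem:count}(a);
\item the nondefectives outside the core, by Lemma \ref{lem:sums};
\item the core items lying in a test of $\cB$, by Lemma \ref{lem:closure}(c).
\end{itemize}
Every remaining item $i$ is free, and
\[
L_{i\to t}=\log m_i(v)-v_t+\sum_{t'\in\cN(i)\setminus\{t\}}w_{t'}+\cO(\ell\xi^2).
\]
Since $\|w\|_\infty^2\le\xi^{3/2}$, its contribution to $H_t$ is
\[
(1-u)e^{-v_t}m_i(v)\Bigl(1+\sum_{t'\in\cN(i)\setminus\{t\}}w_{t'}+\tO(\xi^{3/2})\Bigr).
\]
Extending the sum of these expressions to all core items in $t$ costs a further $\tO(\xi^2)$. Therefore
\[
H_t=(1-u)e^{-v_t}\bigl(S_t(v)+(Q(v)w)_t\bigr)+\tO(\xi^{3/2}).
\]
Define $H=(1-u)M(v)\bigl(1+\sum_{t'}p_{t'}e^{v_{t'}}w_{t'}\bigr)$. It is positive and does not depend on $t$. By \eqref{eq:S} and \eqref{eq:Qbar},
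\begin{multline}\label{eq:lin}
H_t-\alpha_tH=(1-u)e^{-v_t}\bigl((Q(v)-\bar Q(v))w\bigr)_t\\+\tO(\xi^{3/2}).
\end{multline}
Set $w'_t=g(H_t)-g(\alpha_tH)$ on positive tests outside $\cB$, and $w'_t=0$ elsewhere. Since $g$ is Lipschitz, \eqref{eq:k} and \eqref{eq:lin} give
\[
\|w'\|_k=\tO\bigl(e^{-2\delta\ell/k}+\xi^{1/2}\bigr)\,\xi T^{1/k}\le\xi T^{1/k}.
\]
The new message to $j$ is $g(H_t-f(L_{j\to t}))$. By \eqref{eq:small}, it is within $\xi^2$ of $g(H_t)=v'_t+w'_t$.

\emph{Case 2: $v_c>v^*_c+\eta$ for some $c$.} Admissibility gives $v\ge v^*$. Put $\eta'=\eta\min_c\nu_c/2\le\delta$. By \eqref{eq:belief}, each core item $i$ in $t$ has
\[
L_{i\to t}\ge\log m_i+\eta'\ell-\cO(1).
\]
As $m_ie^{\eta'\ell}\le1$, it follows that $f(L_{i\to t})=\Omega(m_ie^{\eta'\ell})$.

By \eqref{eq:S} and \eqref{eq:mgf}, $S_t(v^*)\ge e^{-o(\ell)}$, and this remains true after removing any one item. So the argument of $g$ in \eqref{eq:bp} is at least $e^{\eta'\ell-o(\ell)}$. Every new message from $t$ therefore lies in $[0,\xi^2]$, and we take $H=\infty$ and $w'=0$.
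\end{IEEEproof}

\begin{thm}\label{thm:main}
In the model of Definition \ref{def:model}, let $T=(\tau+o(1))K\log(N/K)$ with $0<\tau<1/\bar J$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, w.h.p.\ every run in Definition \ref{def:run} ends in one of the following situations.

(i) More than $K^{1-\varepsilon}$ items have been misjudged.

(ii) At least $K-4K^{1-\varepsilon}$ defectives are still free, and there are at least $K^{1+\varepsilon}$ free nondefective items whose beliefs exceed all of theirs.
\end{thm}
\begin{IEEEproof}
Take a run with at most $n$ misjudged items. Apply Lemma \ref{lem:closure} to the set consisting of these items, the heavy items and the outliers. The resulting sets $\cA,\cB$ are used throughout the run.

Call an item \emph{protected} if it lies outside $\cA$ and is a defective, a core item, or a nondefective with profile $d^+$. By Lemma \ref{lem:count}(c), there are a protected nondefective $j^+$ with profile $d^+$ and a protected defective $j^-$ with profile $d^-$.

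Every admissible $v$ equals $\log u$ on negative classes and is nonnegative on positive classes. Hence
\begin{align*}
v\cdot(d^+-d)&\ge r\ell\log(1/u),&&d\in\Bx(r),\\
v\cdot(d-d^-)&\ge\kappa\ell\log(1/u),&&d\in\Bx(\kappa)\cup\{d^+\}.
\end{align*}
Whenever the messages are flat, \eqref{eq:belief} thus has two consequences. Every protected item with profile $d^+$ has larger belief than every protected defective. Also, $j^-$ has smaller belief than every protected nondefective.

We claim that the messages are always flat and that all protected items stay free. Initially a positive test sends $g((|\cN(t)|-1)f(L_0))$, which is $v^*_t+\cO(e^{-\ell/3})$ by Lemma \ref{lem:count}(a). Since $3\sigma\le\delta<1/4$, these messages are flat with $w=0$.

Suppose the claim holds before some move. An item fixed to $1$ is either misjudged or an unprotected defective, so it lies in $\cA$. If the move is an update, Lemma \ref{lem:flat} therefore applies.

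If the move is a decision, the test messages do not change. Suppose it selects a protected item. That item is outside $\cA$, so its suggested value is correct. If it is defective, it must have the largest belief among free items, but $j^+$ has a larger one. If it is nondefective, it must have the smallest, but $j^-$ has a smaller one. This proves the claim.

At the end, at least $K-4n$ protected defectives are free. So are at least $Ke^{2\delta\ell}-4n\ge K^{1+\varepsilon}$ protected nondefectives with profile $d^+$. This gives (ii).
\end{IEEEproof}

In situation (ii), any threshold on the remaining beliefs makes at least $(1-o(1))K$ errors. Ordinary decimation thus makes more than $K^{1-\varepsilon}$ errors, whether it fixes every item or stops early and applies a threshold. The theorem covers all runs simultaneously, so restarts do not help.

The oracle gives a further consequence. Consider a search tree that branches on the value of each selected item. Its path to the true defective set is a run, and so overrules BP more than $K^{1-\varepsilon}$ times. A backtracking search with a smaller budget of discrepancies, in the sense of \cite{HG}, cannot reach the true set.

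\subsection{Sharpness}

Above the threshold, it suffices to fix all items in one batch according to the signs of their beliefs. Part (i) below is the separate decoding argument of \cite{MM,SC18}.

\begin{thm}\label{thm:upper}
In the model of Definition \ref{def:model}, let $T=(\tau+o(1))K\log(N/K)$ with $\tau>1/\bar J$.

(i) For some $\varepsilon>0$, w.h.p.\ at most $K^{1-\varepsilon}$ initial beliefs have the wrong sign.

(ii) There is $\theta_0>0$, depending only on $u$, $q$ and $(\alpha_a,\rho_a)_a$, such that for $\theta<\theta_0$ all signs are correct w.h.p.\ after one undamped update.
\end{thm}
\begin{IEEEproof}
(i) Put $\omega_j=\min(1,1/m_j)$ for defectives and $\omega_j=\min(1,m_j)$ for nondefectives. For $s\in(0,1)$, bound these by $m_j^{-s}$ and $m_j^{1-s}$ respectively. By \eqref{eq:mgf}, each of the two resulting sums has mean
\[
K\exp\bigl(\ell(s+\Lambda(-sv^*))+o(\ell)\bigr).
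\]
For small $s$ we have $s+\Lambda(-sv^*)<0$. So w.h.p.\ $\sum_j\omega_j\le K^{1-3\varepsilon}$ for some $\varepsilon>0$. The initial belief of $j$ is $\log m_j+o(1)$, and a wrong sign forces $\omega_j\ge1/2$.

(ii) For $i\ne j$, define $\omega_i^{(j)}$ as above, but from the outcomes obtained by removing $j$ from all pools and keeping the same noise. W.h.p.\ any two items share $\cO(1)$ tests, since $\sum_tp_t^2=\cO(\ell/K)$. Then $\omega_i^{(j)}=\Theta(\omega_i)$ uniformly. Let
\[
\cB_j=\Bigl\{t:\sum_{i\in\cN(t)\setminus\{j\}}\omega^{(j)}_i>K^{-\varepsilon}\Bigr\}.
\]
This set is independent of column $j$, and w.h.p.\ $|\cB_j|\le K^{1-\varepsilon}$ for all $j$. The probability that this size bound holds and $j$ lies in $R$ tests of $\cB_j$ is $\cO(K^{-\varepsilon R})$. Taking $R$ large, w.h.p.\ every $j$ lies in $\cO(1)$ such tests.

Let $Z_{tj}$ count the defectives other than $j$ in test $t$. For $t\notin\cB_j$, the argument of $g$ in \eqref{eq:bp} is $Z_{tj}\log(1/u)+\cO(K^{-\varepsilon})$. The updated belief is therefore $L_0+G_j+\cO(1)$, where
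\[
G_j=\sum_{t\in\cN(j)}\log\frac{W(y_t|Z_{tj}+1)}{W(y_t|Z_{tj})}.
\]
With $Z_a$ Poisson$(\alpha_a)$, put
\[
\Phi(s)=\sum_a\rho_a\alpha_a\Bigl(1-\E\sum_yW(y|Z_a+1)^{1-s}W(y|Z_a)^s\Bigr).
\]
We now take unconditional expectations. By independence of the tests, $\E e^{-sG_j}$ for a defective and $\E e^{(1-s)G_j}$ for a nondefective both equal $e^{-\tau\ell\Phi(s)+o(\ell)}$. So the probability of any wrong sign is at most
\[
Ke^{\ell(s-\tau\Phi(s))+o(\ell)}+o(1).
\]
As in Lemma \ref{lem:info}, the log-sum inequality gives $\Phi'(0)>\bar J$. Choose $s\in(0,1)$ with $\Phi(s)/\bar J>s$, and define $\theta_0$ by $\theta_0/(1-\theta_0)=\Phi(s)/\bar J-s$. Since $K=e^{\ell\theta/(1-\theta)+o(\ell)}$, the bound tends to zero for $\theta<\theta_0$.
\end{IEEEproof}

For the parameters simulated in \cite{SJ}, namely $u=0.05$, $q=0.01$ and $\alpha=1$, we have $I\approx0.569$ and $J\approx0.397$. As $\theta\to0$, decimation on this design thus needs about $43\%$ more tests than suffice for maximum likelihood. This is an asymptotic statement, and it does not exclude gains from decimation at a fixed problem size.

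\section{Conclusions}

For the designs of Definition \ref{def:model} and the algorithms of Definition \ref{def:run}, perfect reconstruction is out of reach a constant factor below $K\log(N/K)/\max_\alpha J(\alpha)$ tests. For small $\theta$, two plain BP iterations on an i.i.d.\ design already attain this bound, while maximum likelihood does strictly better. Closing the gap requires a different algorithm or a different kind of design, such as the coupled designs of \cite{CO24}.

Our proof needs both $u$ and $q$ to be positive and keeps the prior at $K/N$. It does not cover sequential update schedules, or damping combined with several row types. It also leaves open whether the $K^{1-o(1)}$ errors of a completed run can be strengthened to a constant fraction of $K$.

\end{document}
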